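# Forward and Backward Learning of Evolving Tasks with a Constant Number of Samples per Change

Claude

*Autonomous unpublished manuscript*

## Abstract

When tasks evolve by independent changes, later tasks carry information about earlier ones (backward learning). The existing guarantees for this setting take the sizes of the changes as known. For changes of a common size, they credit backward learning with at most a doubling of the effective sample size in long sequences. This paper determines the optimal performance for high-dimensional linear tasks whose components change according to unknown symmetric laws. We present one polynomial-time method that also computes a valid bound on its own errors. Apart from additive polylogarithmic terms, it is optimal up to constants for every scale mixture of Gaussians, even against learners that are told the size of each change. In particular, if $s$ out of $m$ components change per task on average and $s$ is at least polylogarithmic, then $O(s)$ samples per task bring the error to the noise level. Previous guarantees need order $s\log(m/s)$ samples. The gain is due to backward learning: with the same samples, the best possible forward error can be larger by a power of $m/s$.

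## 1 Introduction

Many learning problems come as a sequence in which each task is a modification of the one before. A task can then be learned with the help of the tasks that precede it (forward learning) and revised with the help of those that follow it (backward learning). The benefit is measured by the effective sample size (ESS), the number of samples that the task would need on its own for the same error. Backward learning costs memory, computation and delay, so it matters how much it can gain, especially when each task has far fewer samples than parameters.

Techniques developed for evolving tasks by Álvarez, Mazuelas and Lozano [1, 2] model the changes as independent and zero-mean. They apply a Kalman filter and smoother to each component of a vector of sample averages. With $n$ samples per task and a small expected quadratic change $d^2$, they guarantee an ESS of order $\sqrt n/d$ in long sequences, and backward learning improves this guarantee by a factor of at most two. The analysis treats the expected quadratic changes as given. It also does not distinguish frequent small changes from rare large ones. Methods for unknown drift [3] choose a window from the data, but they use one window for all components and only preceding tasks.

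Techniques developed for dynamic compressed sensing [4, 5, 6] exploit changes that affect only $s$ out of $m$ components. Their guarantees rest on restricted isometry and need at least order $s\log(m/s)$ samples per task, even when the whole sequence is decoded jointly [5, 6]. Message passing performs close to oracle bounds in experiments on a related model [7]. Spatial coupling avoids the logarithm by designing the measurements [8], which is not possible when instances are drawn at random. Logarithms also appear for a single piecewise-constant sequence, both in the minimax denoising risk [9] and in recovery by total variation [10].

We show that, with independent changes, backward learning removes this logarithm and also the need to know the changes' sizes. The contributions are the following.

- We prove a lower bound for learners with few backward steps. With sparse changes and $O(s)$ samples per task, the error of every forward learner can grow as a power of $m/s$ (Theorem 1).
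- We show that a random walk with any symmetric law of changes can be estimated without logarithmic loss, with an ESS given by a truncated quadratic change (Theorem 2).
- We present a polynomial-time method that adapts to the unknown law of each component and computes a valid performance guarantee (Theorem 3). For sparse changes it needs $O(s)$ samples per task, plus a polylogarithmic term.
- We prove a matching lower bound for each scale mixture of Gaussians (Theorem 4).

Several tools come from earlier work. The multiscale segmentation penalty is that of Verzelen et al. [11], who also show that detectable jumps can be located without logarithmic loss. Alternating linear steps with denoising is the principle of approximate message passing [12, 13]. We analyze it by Gaussian conditioning [14, 13] with orthogonalized iterates, as in [15]. Adding noise to mask a small perturbation is the Gaussian mechanism of differential privacy [16]. Theorem 1 follows the link between causal error and mutual information in [17], which also discusses a logarithmic gap between filtering and smoothing for a scalar jump process.

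**Notations.** $\|\cdot\|$ is the Euclidean norm, $u^{(i)}$ is the $i$-th component of $u$, and $\mathbf e_i$ is the $i$-th standard basis vector. Intervals are sets of consecutive integers. $C$ and $c$ are positive universal constants that may change between occurrences, and $C_0,C_1,C_2$ are fixed universal constants.

## 2 Preliminaries

This section states the problem and defines the quantity that governs the upper and lower bounds.

### 2.1 Problem formulation

Task $j\in\{1,\dots,k\}$ has a parameter $\theta_j\in\mathbb R^m$. Its sample set $D_j$ consists of $n$ pairs
$$x\sim N(0,I_m),\qquad y=x^\top\theta_j+\sigma\xi,\qquad \xi\sim N(0,1),$$
with $\sigma>0$. All instances and noises are independent of each other and of the parameters. The error of an estimate $\hat\theta_j$ is its excess squared loss $\|\hat\theta_j-\theta_j\|^2$. Since least squares on $N\gg m$ samples has error about $m\sigma^2/N$, an error $\mathcal E$ corresponds to the ESS $m\sigma^2/\mathcal E$. A method has $b$ *backward steps* if $\hat\theta_j$ depends only on $D_1,\dots,D_{j+b}$ and on independent randomness. Forward learning is the case $b=0$.

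We use the following form of the evolving task assumption of [1]:
$$\theta_j=\theta_{j-1}+w_j,$$
where $\theta_0$ is fixed and unknown. The variables $w_j^{(i)}$ are independent, symmetric and not identically zero, and their law depends only on $i$. No moment condition is imposed.

For the lower bounds, we call the changes *conditionally Gaussian* if $w_j^{(i)}=d_j^{(i)}\omega_j^{(i)}$. Here the $\omega_j^{(i)}$ are standard normal, the sizes $d_j^{(i)}\ge0$ have a law that depends only on $i$, and all these variables are independent. This covers Gaussian, sparse Gaussian, Laplace, Student and symmetric stable changes.

### 2.2 Effective number of changes

For a noise variance $v>0$, define
$$\psi_i(T,v)=T\,\mathbb E\min\Big\{1,\frac{T(w_1^{(i)})^2}{v}\Big\},\qquad T_i(v)=\max\{T\in\mathbb N:\psi_i(T,v)\le1\},\qquad S(v)=\sum_{i=1}^m\frac1{T_i(v)}. \tag{1}$$
Such truncated moments are classical in the study of random walks [18]. The window $T_i(v)$ is roughly the number of tasks after which the movement of component $i$ becomes visible in noise of variance $v$. We call $S(v)$ the *effective number of changes* per task.

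The ratio $\psi_i(T,v)/T$ is nondecreasing in $T$ and nonincreasing in $v$. Hence $1\le T_i(v)<\infty$, and $S$ is nonincreasing. Bounding the minimum in (1) by either of its terms gives
$$\frac1{T_i(v)}\le 2\min\Big\{\mathbb P\{w_1^{(i)}\ne0\},\ \sqrt{\mathbb E(w_1^{(i)})^2/v}\Big\}. \tag{2}$$

## 3 Performance limits of forward learning

This section bounds from below the error of methods with few backward steps, regardless of their computational cost.

**Theorem 1.** Let the changes be conditionally Gaussian, and let $v$ satisfy $S(v)\le n$. Let $\mathcal J\subseteq\{1,\dots,k-b-1\}$ be an interval of at least $6\max_iT_i(v)$ tasks. Every method with $b$ backward steps, even if it knows $\theta_0$ and all the sizes $d_j^{(i)}$, satisfies
$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\mathbb E\|\hat\theta_j-\theta_j\|^2\ \ge\ \frac{\sigma^2}{2}\Big[\Big(1+\frac{nv}{8\sigma^2}\Big)^{cS(v)/n}-1\Big]-(b+1)\,\mathbb E\|w_1\|^2 .$$

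*Proof.* See Appendix A.

As an example, let each component change with probability $s/m$, by a centered Gaussian amount of variance $a^2=\sigma^2/(s(b+1))$. For $v=a^2m/s$ we have $\lfloor m/s\rfloor\le T_i(v)<2m/s$, because $\mathbb E\min\{1,\omega^2\}>1/2$ for a standard normal $\omega$. Thus $s/2\le S(v)\le2s$, and for $n\ge 2s$ the average error is at least
$$\frac{\sigma^2}{2}\Big[\Big(\frac{m}{4s(b+1)}\Big)^{cs/n}-3\Big]. \tag{3}$$
Forward learning therefore needs order $s\log(m/s)$ samples per task to reach error $O(\sigma^2)$. Guaranteeing that error with $O(s)$ samples requires order $m/s$ backward steps.

## 4 Forward and backward learning with optimal guarantees

This section first treats one component that is observed directly in noise. It then extends the technique to linear tasks and characterizes the resulting ESS.

### 4.1 Forward and backward learning by segmentation

Given $z\in\mathbb R^T$ and $v>0$, the *segmentation estimate* $\hat f$ minimizes
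$$\|z-\varphi\|^2+2^{13}\,v\sum_{I\in\mathcal P}\log\frac{eT}{|I|} \tag{4}$$
over partitions $\mathcal P$ of $\{1,\dots,T\}$ into intervals and vectors $\varphi$ that are constant on each interval. Ties are broken by a fixed order on partitions. Dynamic programming computes $\hat f$ in $O(T^2)$ operations.

**Theorem 2.** Let $f\in\mathbb R^T$ be the values of component $i$ on $T\le T_i(v)$ consecutive tasks, and let $z=f+g$. Suppose that, given the tasks, the entries of $g$ are independent, zero-mean and sub-Gaussian with parameter $\sqrt v$. Then
$$\mathbb E\|\hat f-f\|^2\le Cv,\qquad \mathbb P\{\|\hat f-f\|^2>Cvt^2\}\le e^{-t}\quad\text{for } t\ge\log(eT).$$

*Proof.* See Appendix B.

With $T=T_i(v)$, the mean squared error per task is $O(v/T_i(v))$. The result applies to the sample averages used for classification in [1], where $v=1/n$ for features bounded by one. By (2), the ESS $nT_i(v)$ is at least of the order $\sqrt n/d$ obtained there. It is also at least of order $n/\mathbb P\{w_1^{(i)}\neq0\}$, however large the changes are.

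In linear tasks the components are not observed directly. However, estimates with error $\lambda^2\ge\sigma^2$ can be used to form observations with noise variance $O(\lambda^2/n)$. Segmentation then gives error $O(\lambda^2S/n)$, which is a contraction when $n\ge CS$. Using fresh samples in every round would bring back a logarithmic factor, so the method below reuses the same samples.

### 4.2 Implementation

The inputs are the sample sets, $b$, $\sigma$, a confidence level $\delta\in(0,1)$, and a crude bound $B$ on the norms $\|\theta_j\|$. Let
$$L=\big\lceil C_0\log\big(2kmn(1+B/\sigma)/\delta\big)\big\rceil .$$
Let $R\le L$ be the least positive integer with $2^{R-1}\sigma\ge B\sqrt{kn}$, and let $\bar T$ be the largest power of two not exceeding $b/(4L)$. Put
$$\lambda_r=2^{R-r+1}\sigma,\qquad v_r=48\lambda_r^2/n,\qquad \mathcal J_r=\{j:(r-1)\bar T<j\le k-(r-1)\bar T\}.$$

Split each $D_j$ into a main part of $n_1=\lceil n/2\rceil$ samples and $R$ auxiliary parts of $n_0=\lfloor n/(2R)\rfloor$ samples. Attach independent standard normals $\zeta_1,\dots,\zeta_R$ to each sample. If $\hat\theta_{j,l}$ is the estimate at the start of round $l$, the $l$-th *residual* of a sample of task $j$ is
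$$(y-x^\top\hat\theta_{j,l})/\lambda_l+\zeta_l .$$

**Algorithm 1.** Set $\hat\theta_{j,1}=0$ and $U_0=B^2$. For $r=1,\dots,R$:

1. *Observations.* For each $j\in\mathcal J_r$, let $X$ be the instance matrix of the main part. Let $\rho_l$ and $\rho'_l$ be the vectors of $l$-th residuals on the main part and on the $r$-th auxiliary part. Let $q$ be the component of $\rho_r$ orthogonal to $\rho_1,\dots,\rho_{r-1}$. Let $\hat\gamma\in\mathbb R^r$ minimize $\|\sum_{l\le r}\gamma_l\rho'_l\|$ subject to $\gamma_r=1$. With $\beta=\sum_l\hat\gamma_l/\lambda_l$ and $\nu=\|q\|^2/(n_1\beta)^2$, set
$$z_j=\frac1\beta\Big(\frac{X^\top q}{n_1}+\sum_{l\le r}\frac{\hat\gamma_l}{\lambda_l}\hat\theta_{j,l}\Big)+N\big(0,(v_r-\nu)I_m\big), \tag{5}$$
where the last term is fresh noise. If $\beta<1/(2\lambda_r)$ or $\nu>v_r/2$, set $z_j=0$ instead.

2. *Windows.* For each component $i$ and each power of two $T\le\bar T$, take the first $L$ consecutive blocks of $3T$ tasks in $\mathcal J_r$. On each block compute
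$$H=\frac1{\sqrt{2Tv_r}}\Big(\sum_{\text{last third}}z_j^{(i)}-\sum_{\text{first third}}z_j^{(i)}\Big).$$
Reject $T$ if $|H|>21$ on more than $L/50$ blocks. Let $T_i^*$ be the smallest rejected value, or $\bar T$ if there is none. Set $\hat T_i=\max\{1,2^{-13}T_i^*\}$.

3. *Segmentation.* For each $i$, divide the tasks into blocks of length $\hat T_i$ with an independent uniform offset. Apply (4) with $v=v_r$ to $z^{(i)}$ on every block contained in $\mathcal J_r$. This gives $\hat\theta_{j,r+1}$ for all $j\in\mathcal J_{r+1}$.

4. *Guarantee.* Set $U_r=C_2v_r\big(\sum_i1/\hat T_i+L^3\big)$. Stop if $U_r>\lambda_r^2/16$.

Return the smallest computed value $U=U_r$, with $r\ge0$, and the corresponding estimates $\hat\theta_j=\hat\theta_{j,r+1}$.

The algorithm uses $O(k(m+L)(nL+b))$ arithmetic operations. Step 2 reads only observations with index at most $(R+3L)\bar T\le b$, and Step 3 looks fewer than $\bar T$ tasks ahead in each round. Hence, for $j>b$, the estimate $\hat\theta_j$ uses at most $R\bar T\le b$ backward steps.

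### 4.3 Performance guarantees and optimal effective sample sizes

The next theorem is the main result.

**Theorem 3.** Let $n\ge CL^6$ and $4L\le b<k/2$. Under the evolving task assumption of Section 2.1, the following hold together with probability at least $1-\delta-\mathbb P\{\max_j\|\theta_j\|>B\}$.

(i) $\|\hat\theta_j-\theta_j\|^2\le U$ for all $j$ with $b<j\le k-b$.

(ii) For every $v>0$ such that $n\ge C\big(S(v)+\sigma^2/v+Lm/b\big)$,
$$U\le Cv\big(S(v)+Lm/b+L^3\big).$$

*Proof.* See Appendix C.

Part (i) says that the computed guarantee is valid, although the laws of the changes are unknown. Part (ii) bounds its size. The following result shows that this size is optimal for each conditionally Gaussian law separately.

**Theorem 4.** Let the changes be conditionally Gaussian, and let $n\le c\,(S(v)+\sigma^2/v)$. Let $\mathcal J$ be an interval of at least $C\max_iT_i(v)$ tasks. Every method, even if it uses all the sample sets and knows $\theta_0$ and all the sizes $d_j^{(i)}$, satisfies with probability at least $1/2$
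$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\|\hat\theta_j-\theta_j\|^2\ge c\,vS(v).$$

*Proof.* See Appendix D.

Suppose that $S(v)\ge L^6$, that $b\ge 4Lm/S(v)$, and that the sequence is long enough for Theorem 4. The two theorems then show that, up to universal constants,
$$\text{error } vS(v)\text{ requires, and is attained with, } S(v)+\sigma^2/v\text{ samples per task.}$$
In particular, knowing the size of every change or having unlimited computation gains only constant factors.

Now suppose that these conditions hold at $v=\sigma^2/n$ and that $n\ge CS(\sigma^2/n)$. Taking $v$ to be a large multiple of $\sigma^2/n$ in Theorem 3 and a small multiple in Theorem 4 gives
$$\text{optimal ESS}\ \asymp\ \frac{nm}{S(\sigma^2/n)}. \tag{6}$$
This is the sample size times the harmonic mean of the windows.

## 5 Results for specific changes

The table evaluates (6) when all components have the same law. The first two rows assume $d^2\le\sigma^2/n$, and the constants in the second depend on $\alpha$.

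| Law of a change | Order of $T_i(v)$ | Order of the optimal ESS |
|---|---|---|
| $N(0,d^2)$ | $\sqrt v/d$ | $\sigma\sqrt n/d$ |
| symmetric $\alpha$-stable with scale $d$ | $(v/d^2)^{\alpha/(2+\alpha)}$ | $n\,(\sigma^2/(nd^2))^{\alpha/(2+\alpha)}$ |
| $N(0,a^2)$ with probability $s/m$, otherwise $0$ | $\max\{m/s,\ \sqrt{vm/s}/a\}$ | $\max\{nm/s,\ \sigma\sqrt{nm/s}/a\}$ |

The first row has the order found in [1]. For sparse changes, (2) gives $S(v)\le2s$ for all $v$, so Theorem 3 has the following consequence.

**Corollary 1.** Suppose that the expected number of components that change per task is at most $s$, with $L^6\le s\le m$, and that $4Lm/s\le b<k/2$. If $n\ge Cs$, then with the probability in Theorem 3,
$$\|\hat\theta_j-\theta_j\|^2\le C\sigma^2s/n\qquad\text{for all } b<j\le k-b .$$

Independence of the changes matters here. An adversary could undo each change at the next task, and then only one sample set would contain information about it.

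For a direct comparison with forward learning, take the law used in (3) for $b=0$, with $\theta_0=0$, $k=m$, $s=\sqrt m$ and $n=\lceil Cs\rceil$. For large $m$, every forward learner has average expected error at least $\sigma^2m^{c}$ on the middle half of the tasks. Algorithm 1, with $B=\sigma m$, $\delta=m^{-6}$ and $\lceil4L\sqrt m\rceil$ backward steps, has error $O(\sigma^2)$ on each of those tasks. This also holds in expectation after projecting the estimates onto the ball of radius $B$, because $\|\theta_j\|^2$ is stochastically dominated by $\sigma^2\sqrt m\,\chi^2_m$.

## 6 Conclusion

The optimal performance for evolving linear tasks is governed by the effective number of changes $S(v)$. A single efficient method attains it without knowing the laws of the changes and reports a valid guarantee. For sparse changes, a constant number of samples per change suffices with backward learning and does not suffice without it.

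Theorem 3 relies on Gaussian instances and on independent symmetric changes of the components. Its constants are not optimized, and we do not know the smallest additive term that can replace $L^6$.

## Appendix A. Proof of Theorem 1

Both lower bounds use the following reduction.

**Lemma 1.** Let the changes be conditionally Gaussian, and let $\mathcal J$ be an interval of at least $6\max_iT_i(v)$ tasks. There is side information, which includes all the sizes and is independent of the instances and label noises, given which
$$\theta_j=\bar\theta_j+\sum_{p=1}^N\alpha_p\,\phi_p(j)\,\mathbf e_{i_p}\quad\text{for all }j,$$
and only $\alpha\sim N(0,\frac v4I_N)$ is unknown. Moreover:

- the $\phi_p$ are unit vectors supported in $\mathcal J$, and those with the same $i_p$ have disjoint supports;
- $\sum_p\phi_p(j)^2\le S(v)$ for every $j$;
- $N$ is a sum of independent indicators, and $\mathbb EN\ge|\mathcal J|S(v)/1200$.

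*Proof.* Fix $i$ and put $T=T_i(v)+1\le2T_i(v)$. Choose at least $|\mathcal J|/(12T_i(v))$ disjoint blocks of $3T$ tasks in $\mathcal J$. Let $Y_j=\min\{1,Td_j^2/v\}$, omitting the index $i$. By Jensen's inequality in $\omega_j$, we have $T\,\mathbb EY_j\ge\psi_i(T,v)>1$. A sum over $T$ tasks therefore satisfies
$$\mathbb P\Big\{\sum Y_j\le\tfrac12\Big\}\le e^{1/2}\,\mathbb Ee^{-\sum Y_j}\le e^{1/2-(1-1/e)}<0.9 .$$
Let $V_1$ and $V_3$ be the sums of $d_j^2$ over the first and last thirds of a block. Call the block active if both are at least $v/(2T)$. Blocks are active independently, each with probability at least $1/100$. Let $N$ count the active blocks of all components.

On an active block, let $u_j$ equal $d_j/V_1$, $0$ and $-d_j/V_3$ on the three thirds. Then $\|u\|^2=1/V_1+1/V_3\le4T/v$. Write the standard normal vector $\omega$ on the block as $\alpha'u+\omega^\perp$, with $\alpha'\sim N(0,\|u\|^{-2})$ independent of $\omega^\perp$.

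The contribution of $\alpha'$ to component $i$ is $\alpha'h$, where $h$ is the cumulative sum of $d_ju_j$. The sequence $h$ lies in $[0,1]$, vanishes outside the block, and equals one on the middle third. So $\phi=h/\|h\|$ satisfies $\phi(j)^2\le1/T$, and its coefficient $\alpha'\|h\|$ has variance at least $v/4$.

Split this coefficient into an $N(0,v/4)$ variable $\alpha_p$ and an independent Gaussian remainder. Reveal the sizes, the remainders, the vectors $\omega^\perp$, and $\omega$ outside the active blocks. ∎

Given this side information, the labels of the tasks in $\mathcal J$ equal a known vector plus $A\alpha+\sigma\xi$. The matrix $A$ has $n|\mathcal J|$ rows, and its entry for column $p$ and a sample $x$ of task $j$ is $\phi_p(j)x^{(i_p)}$. Its columns $A_p$ are independent centered Gaussian vectors with $\mathbb E\|A_p\|^2=n$.

*Proof of Theorem 1.* Apply Lemma 1 to $\mathcal J'=\mathcal J+b+1$. Given the side information,
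$$\mathbb E\operatorname{tr}\big[(A^\top A)^2\big]=\sum_p\mathbb E\|A_p\|^4+n\sum_{p\ne p'}\sum_j\phi_p(j)^2\phi_{p'}(j)^2\le3n^2N+nNS(v)\le4n^2N .$$
A uniformly chosen eigenvalue of $A^\top A$ thus has mean $n$ and second moment at most $4n^2$. By the Paley–Zygmund inequality, it is at least $n/2$ with probability at least $1/16$. Hence
$$\mathbb E\log\det\Big(I+\frac{v}{4\sigma^2}A^\top A\Big)\ge\frac{|\mathcal J|S(v)}{19200}\log\Big(1+\frac{nv}{8\sigma^2}\Big). \tag{7}$$

Condition also on all instances, on the sample sets before $\mathcal J'$, and on the method's randomness. The labels in $\mathcal J'$, ordered by task, are then Gaussian with covariance $\sigma^2I+\frac v4AA^\top$. So the determinant in (7) is the product of their successive conditional variances, each divided by $\sigma^2$.

A label $y$ of task $j$ can be predicted by $x^\top\hat\theta_{j-b-1}$, which uses no label of task $j$ or later. The expectation of its conditional variance is therefore at most
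$$\sigma^2+\mathbb E\|\theta_j-\hat\theta_{j-b-1}\|^2\le\sigma^2+2\,\mathbb E\|\theta_{j-b-1}-\hat\theta_{j-b-1}\|^2+2(b+1)\,\mathbb E\|w_1\|^2 .$$
Let $\mathcal E$ be the average expected error on $\mathcal J$. By Jensen's inequality, the left side of (7) is at most
$$n|\mathcal J|\log\Big(1+\frac{2\mathcal E+2(b+1)\mathbb E\|w_1\|^2}{\sigma^2}\Big).$$
Solving for $\mathcal E$ gives the result. ∎

## Appendix B. Proof of Theorem 2

By scaling, take $v=1$. Call $\tau\in\{2,\dots,T\}$ a jump if $|f_\tau-f_{\tau-1}|>T^{-1/2}$. Since $\psi_i(T,1)\le1$, each position is a jump with probability at most $1/T$. A change restricted to the event of no jump has mean zero and second moment at most $T^{-2}$.

Write $f=f^0+h$, where $h$ is the cumulative sum of the changes that are not jumps. Let $N$ be the number of jumps, $\mathcal P_0$ the partition that they define, and $\ell$ the length of its shortest interval. Put
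$$\pi(I)=\log\frac{eT}{|I|},\qquad g(I)=\sum_{j\in I}g_j,\qquad M(I)=\max_{\text{intervals }A\subseteq I}|g(A)| ,$$
and extend $\pi$ additively to families of intervals. Steps 1 and 2 are conditional on the tasks.

**Step 1: noise on disjoint intervals.** We construct $W\ge0$ such that every family $\mathcal Q$ of disjoint intervals satisfies
$$\sum_{I\in\mathcal Q}M(I)^2/|I|\le64\,\pi(\mathcal Q)+W. \tag{8}$$

For each power of two $a<2T$ and each integer $0\le p<T/a$, let $J=(pa,(p+2)a]\cap[1,T]$ and
$$W_{a,p}=\big(2M(J)^2/a-64\log(eT/a)\big)_+ .$$
Doob's inequality gives $\mathbb P\{M(J)>y\}\le2e^{-y^2/(16a)}$. Hence
$$\mathbb P\{W_{a,p}>y\}\le2\big(a/(eT)\big)^2e^{-y/32}\quad\text{for }y\ge0 .$$
Assign $I$ to $(a,p)$ if $a/2<|I|\le a$ and the first point of $I$ lies in $(pa,(p+1)a]$. Then $I\subseteq J$, and each pair receives at most two members of $\mathcal Q$. Thus (8) holds with $W=2\sum W_{a,p}$.

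There are at most $2T/a$ values of $p$ for each $a$, so $\mathbb EW\le C$. For fixed $a$ and fixed parity of $p$, the $W_{a,p}$ are independent, and their sum $\Sigma$ satisfies $\mathbb Ee^{\Sigma/64}\le3$. There are $O(\log(eT))$ such sums. Hence $W\le Ct^2$ with probability at least $1-e^{-t}/4$.

**Step 2: the cross term.** For a jump $\tau$ of size $\Delta$, put
$$E_\tau=\max_A\big(|\Delta g(A)|-\Delta^2|A|/64\big)_+ ,$$
where $A$ ranges over the intervals that end at $\tau-1$ or start at $\tau$. The maximal inequality for exponential supermartingales gives $\mathbb P\{E_\tau>y\}\le4e^{-y/32}$. Define
$$Z=(N+1)\log(eT/\ell)+W+\sum_\tau E_\tau .$$
We claim that, if $\varphi$ is constant on the intervals of a partition $\mathcal P$ and $u=f^0-\varphi$, then
$$|\langle g,u\rangle|\le\tfrac18\|u\|^2+2^{12}\pi(\mathcal P)+CZ. \tag{9}$$

The vector $u$ is constant on the cells of the common refinement of $\mathcal P$ and $\mathcal P_0$. A cell that is a whole interval $I\in\mathcal P$ contributes at most $\frac18\|u_I\|^2+2M(I)^2/|I|$, where $u_I$ is the restriction of $u$ to $I$.

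Every other cell is adjacent to a jump $\tau$ that cuts some $I\in\mathcal P$. Let $A,A'$ be the two cells adjacent to $\tau$, with $|A|\le|A'|$, and let $K=A\cup A'$. The values $\alpha,\alpha'$ of $u$ on these cells satisfy $|\alpha-\alpha'|=|\Delta|$. Both $\alpha'^2|K|$ and $\Delta^2|A|$ are at most $2\|u_K\|^2$. Therefore
$$|\alpha g(A)|+|\alpha'g(A')|\le2|\alpha'|M(K)+|\Delta g(A)|\le\tfrac1{16}\|u_K\|^2+64\frac{M(K)^2}{|K|}+E_\tau .$$

Taken alternately, the sets $K$ form two families of disjoint intervals. Each $K$ either equals its interval $I$ or contains a whole interval of $\mathcal P_0$, in which case $\pi(K)\le\log(eT/\ell)$. Summing and applying (8) to these two families and to the whole-interval cells proves (9).

**Step 3: conclusion.** Let $\hat{\mathcal P}$ be the partition of $\hat f$, and let $u=f^0-\hat f$. Comparing $\hat f$ with $f^0$ in (4) gives
$$\|u\|^2+2^{13}\pi(\hat{\mathcal P})\le2|\langle g,u\rangle|+2|\langle h,u\rangle|+2^{13}\pi(\mathcal P_0).$$
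We use (9), the bound $2|\langle h,u\rangle|\le\frac14\|u\|^2+4\|h\|^2$, and $\pi(\mathcal P_0)\le Z$. This yields
$$\|\hat f-f\|^2\le C\big(Z+\|h\|^2\big).$$

The variable $N$ is binomial with mean at most one. For $0<y<1$, the event $\ell\le yT$ requires a jump within $yT$ of an end, or two jumps within $yT$ of each other. Its probability is thus at most $3y$. So $N$ and $\log(eT/\ell)$ have bounded second moments, and $\mathbb EZ\le C$. Also $\mathbb E\|h\|^2\le1$, which proves the first bound.

For the second bound, note that $\log(eT/\ell)\le t$. Each of the events $N\le Ct$, $\max_\tau E_\tau\le Ct$ and $\max_j\sqrt T|h_j|\le Ct$ has probability at least $1-e^{-t}/4$. The last one follows from Bernstein's inequality and a union bound, since $\sqrt Th_j$ is a sum of independent centered terms bounded by one, with total variance at most one. Together with $W\le Ct^2$, these events give $Z+\|h\|^2\le Ct^2$. ∎

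## Appendix C. Proof of Theorem 3

For the analysis, let all $R$ rounds run, and draw in each round an independent offset for every component and every power of two. Put
$$T_{i,r}=\min\{T_i(v_r),\bar T\},\qquad S_r=\sum_i1/T_{i,r}\le S(v_r)+8Lm/b,\qquad \Delta_{j,r}=\theta_j-\hat\theta_{j,r}.$$
The windows $T_{i,r}$ are nonincreasing in $r$. Let $\mathcal A_r$ be the event that, for all $l\le r$:

- (a) $\|\Delta_{j,l}\|\le\lambda_l/2$ for all $j\in\mathcal J_l$;
- (b) $\sum_{j\in I}(\Delta^{(i)}_{j,l})^2\le C_1L^2\lambda_l^2/n$ for every $i$ and every interval $I\subseteq\mathcal J_l$ with $|I|\le T_{i,l}$.

Since $\lambda_1\ge2B\sqrt{kn}$, the event $\mathcal A_1$ holds whenever $\max_j\|\theta_j\|\le B$.

Fix a round $r$. We say that a statement holds *with high probability* (w.h.p.) if the probability that $\mathcal A_r$ holds and the statement fails is at most $Ckm\,e^{-cL}$. We intersect with $\mathcal A_r$ and do not condition on it. The constants below do not depend on $C_0$.

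**Step 1: reused samples give fresh Gaussian noise.** Fix $j\in\mathcal J_r$ and omit it from the notation. Represent each sample by the standard normal vector $\tilde x=(x,\xi,\zeta)\in\mathbb R^{m+1+R}$. Its $l$-th residual is $\tilde x^\top a_l$, where
$$a_l=(\Delta_l/\lambda_l,\ \sigma/\lambda_l,\ \mathbf e_l).$$
The matrix $A=[a_1,\dots,a_r]$ satisfies $A^\top A\succeq I$ because of the last block. Let $\tilde X$ be the matrix of the vectors $\tilde x$ in the main part. Let $P_l$ and $Q_l$ be the orthogonal projections onto the spans of $a_1,\dots,a_l$ and of $\rho_1,\dots,\rho_l$. Write $a^\perp=(I-P_{r-1})a_r=A\gamma$, so that $\gamma_r=1$.

Let $\mathcal F_r$ be generated by the parameters and by the following objects from the earlier rounds, for all tasks: the vectors $\rho_l$ and $\tilde X^\top q$, the auxiliary parts used, the added noise and the offsets. Then $A$ and $Q_{r-1}\tilde X$ are $\mathcal F_r$-measurable.

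We claim that, given $\mathcal F_r$, the matrices $V=(I-Q_{r-1})\tilde X$ of the different tasks are independent, and each has the law of $(I-Q_{r-1})\Gamma(I-P_{r-1})$ for a standard Gaussian matrix $\Gamma$. This is clear for $r=1$. Suppose that it holds for $r$. Then $q=Va^\perp$, and revealing $\rho_r$ is equivalent to revealing $q$. Moreover,
$$V=q\,(a^\perp)^\top/\|a^\perp\|^2+V(I-P_r),$$
where the second term is independent of $q$. Given $q$, the vector $\tilde X^\top q=V^\top q$ reveals only $q^\top V(I-P_r)$. This is independent of $(I-Q_r)V(I-P_r)=(I-Q_r)\tilde X$, which has the required law. All other randomness of the round is independent of the main parts, so the claim holds for $r+1$.

The same decomposition gives
$$\tilde X^\top q=\chi\,A\gamma+\|q\|\,(I-P_r)g,\qquad \chi=\|q\|^2/\|a^\perp\|^2\sim\chi^2_{n_1-r+1}. \tag{10}$$
Here $g$ is standard normal, after completing it on the range of $P_r$ with independent normals. The vectors $g$ of the different tasks are independent. They are also jointly independent of $\mathcal F_r$, the vectors $q$, and the $r$-th auxiliary parts.

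**Step 2: the remaining perturbation is small in each component.** Let $\Pi$ select the first $m$ coordinates. We have $\sum_l\hat\gamma_l\hat\theta_l/\lambda_l=\beta\theta-\Pi A\hat\gamma$. By (10), the expression in parentheses in (5) equals
$$\beta\theta+\frac{\|q\|}{n_1}\Pi g+\Pi u,\qquad u=\Big(\frac{\chi}{n_1}-1\Big)A\gamma+A(\gamma-\hat\gamma)-\frac{\|q\|}{n_1}P_rg .$$

On $\mathcal A_r$, since $\sigma\le\lambda_r/2$, we have $\|\gamma\|^2\le\|A\gamma\|^2\le\|a_r\|^2\le3/2$. As $r\le L$, chi-squared tail bounds give w.h.p. $|\chi/n_1-1|\le C\sqrt{L/n}$ and $\|P_rg\|^2\le CL$.

The vector $\hat\gamma$ is a least-squares estimate on fresh samples. Thus $\|A(\gamma-\hat\gamma)\|$ has the conditional law of $\|a^\perp\|\,\|\Gamma^+\varepsilon\|$, where $\Gamma^+$ is the pseudoinverse of an $n_0\times(r-1)$ standard Gaussian matrix and $\varepsilon$ is an independent standard normal vector. Since $n_0\ge CL$, w.h.p. the least singular value of $\Gamma$ is at least $\sqrt{n_0}/2$, and the projection of $\varepsilon$ onto its range has squared norm at most $CL$. Consequently, w.h.p. for all tasks,
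$$\|\gamma-\hat\gamma\|\le\|A(\gamma-\hat\gamma)\|\le CL/\sqrt n,\qquad \|u\|\le CL/\sqrt n .$$

The first $r-1$ entries of $\hat\gamma$ then have norm at most $0.8$. Since $\lambda_l=2^{r-l}\lambda_r$, the Cauchy–Schwarz inequality gives $\beta\lambda_r\ge1-0.8/\sqrt3>1/2$. Also $\|q\|^2\le3n_1$, so $\nu\le12\lambda_r^2/n_1\le v_r/2$. Hence (5) is the formula used.

Write the noise added in (5) as $\sqrt{v_r/2-\nu}\,g'+\sqrt{v_r/2}\,G'$, with $g',G'$ fresh standard normal vectors. Define $G$ by
$$\sqrt{v_r/2}\,G=\sqrt\nu\,\Pi g+\sqrt{v_r/2-\nu}\,g',$$
and put $G=g'$ when (5) is not used. By Step 1, the arrays $(G_j)$ and $(G'_j)$ are exactly standard normal, and they are independent of each other and of the parameters. W.h.p.,
$$z_j=z^0_j+\eta_j,\qquad z_j^0=\theta_j+\sqrt{v_r/2}\,(G_j+G_j'),\qquad \eta_j=\Pi u_j/\beta_j . \tag{11}$$

The vector $u$ is a combination of the columns of $A$, with a coefficient vector of norm at most $\|u\|$. Hence
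$$(\eta_j^{(i)})^2\le\frac{CL^2\lambda_r^2}{n}\sum_{l\le r}\frac{(\Delta_{j,l}^{(i)})^2}{\lambda_l^2}.$$
By (b) and $n\ge CL^6$, every interval $I\subseteq\mathcal J_r$ with $|I|\le T_{i,r}$ satisfies
$$\sum_{j\in I}(\eta_j^{(i)})^2\le\frac{CC_1L^5}{n}\,v_r\le\frac{2^{-15}v_r}{L}. \tag{12}$$

Let $\mathcal H$ be generated by $\mathcal F_r$, the $r$-th auxiliary parts, and all the vectors $q,g,g'$ of this round. Let $\mathcal B\in\mathcal H$ be the intersection of $\mathcal A_r$ with the events used in this step. On $\mathcal B$, (11) and (12) hold. The array $G'$ and the offsets are independent of $\mathcal H$.

**Step 3: the windows have the correct order.** Fix $i$ and write $\psi(T)=\psi_i(T,v_r)$. The contrast $H$ computed from $z^0$ is
$$H^0=v_r^{-1/2}\sum_j\kappa_jw_j^{(i)}+N(0,1),$$
where the sum runs over the block. The weights satisfy $0\le\kappa_j\le\sqrt{T/2}$, with equality on the right throughout the middle third. Contrasts of different blocks are independent.

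Suppose that $\psi(T)\le1/600$. Then some change in the block exceeds $\sqrt{v_r/T}$ in absolute value with probability at most $1/200$. With such changes removed, $H^0$ is centered and has variance at most two. By Chebyshev's inequality, $\mathbb P\{|H^0|>20\}\le1/100$.

Suppose instead that $\psi(T)\ge2^{12}$. The sum of $\min\{1,T(w_j^{(i)})^2/v_r\}$ over the middle third has mean $\psi(T)$ and variance at most $\psi(T)$. So it is at least $2^{11}$ with probability at least $1/2$. In that case, given the absolute values of the changes, $H^0$ has variance at least $2^{10}$. By symmetry, its conditional fourth moment is at most three times the squared variance. The Paley–Zygmund inequality gives $\mathbb P\{|H^0|>22\}\ge1/24$.

For $T\le2^{13}T_{i,r}$, (12) gives $|H-H^0|\le1$. By Hoeffding's inequality, w.h.p. each such tested $T$ is accepted in the first case and rejected in the second.

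Every $T\le T_{i,r}/600$ falls in the first case, so $T_i^*\ge T_{i,r}/600$. Let $T^\circ$ be the largest power of two not exceeding $2^{13}T_{i,r}$. If $T^\circ\ge\bar T$, then $T_i^*\le T^\circ$. Otherwise $T_{i,r}=T_i(v_r)<2^{-12}T^\circ$, so $\psi(T^\circ)>2^{12}$ and again $T_i^*\le T^\circ$.

Therefore, w.h.p., each $\hat T_i$ lies in the deterministic set $\mathcal T_i$ of integer powers of two in $[2^{-23}T_{i,r},\,T_{i,r}]$. This set has at most 24 elements, and
$$S_r\le\sum_i1/\hat T_i\le2^{23}S_r . \tag{13}$$

**Step 4: the added noise masks the perturbation.** Let $\varepsilon$ be standard normal, let $\|h\|^2\le1/(16L)$, and let $F$ be measurable with values in $[0,1]$. Then
$$\mathbb EF(\varepsilon+h)\le2\,\mathbb EF(\varepsilon)+e^{-L}. \tag{14}$$
Indeed, the log-likelihood ratio of the shifted law to the unshifted one is $N(\|h\|^2/2,\|h\|^2)$ under the shifted law. It exceeds $\log2$ with probability at most $e^{-L}$.

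On $\mathcal B$ and given $\mathcal H$, (12) lets us apply (14) to component $i$ of $G'$ on any block of length $T\in\mathcal T_i$. Theorem 2 applies to $z^0$ on these blocks. Let $F$ indicate that the squared error of segmentation on a block exceeds $Cv_rL^2$. By Theorem 2 with $t=L$ and by (14), this happens together with $\mathcal B$ with probability at most $3e^{-L}$.

So, w.h.p., all these blocks have squared error at most $Cv_rL^2$. An interval of at most $T_{i,r+1}$ tasks meets at most $2^{23}+1$ of the blocks used by the algorithm. This proves (b) for $l=r+1$, with a constant $C_1$ that depends only on Theorem 2.

**Step 5: the error of each task.** Fix $j\in\mathcal J_{r+1}$. For $T\in\mathcal T_i$, take the squared error at task $j$ of segmenting $z^{(i)}$ in blocks of length $T$, and truncate it at the level $Cv_rL^2$ of Step 4. Let $F_i$ be the sum of these quantities over $\mathcal T_i$, and define $F_i^0$ in the same way from $z^0$. Both lie in $[0,K]$ with $K=O(v_rL^2)$. By Steps 3 and 4, w.h.p. $\|\Delta_{j,r+1}\|^2\le\sum_iF_i$.

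The variable $\mu_i=\mathbb E[F_i^0\mid\mathcal H]$ is a function of component $i$ of the parameters and of $G$. Hence the $\mu_i$ are independent.

Segmentation commutes with adding a constant, and the changes are identically distributed over time. So the law of the errors for $z^0$ on a block does not depend on the block's location. The position of $j$ in its block is uniform, and Theorem 2 gives
$$\mathbb E\mu_i\le\sum_{T\in\mathcal T_i}Cv_r/T\le Cv_r/T_{i,r}.$$

For independent $Y_i\in[0,K]$, the bound $\mathbb Ee^{Y_i/K}\le e^{2\mathbb EY_i/K}$ implies
$$\mathbb P\Big\{\sum_iY_i>2\sum_i\mathbb EY_i+KL\Big\}\le e^{-L}. \tag{15}$$
Thus $\sum_i\mu_i\le Cv_r(S_r+L^3)$ w.h.p.

Given $\mathcal H$, the $F_i$ are independent. On $\mathcal B$, (14) gives $\mathbb E[F_i\mid\mathcal H]\le2\mu_i+Ke^{-L}$. Apply (15) conditionally, use $me^{-L}\le1$, and take a union bound over $j$. W.h.p.,
$$\|\Delta_{j,r+1}\|^2\le C_2v_r(S_r+L^3)\le U_r\qquad\text{for all }j\in\mathcal J_{r+1}. \tag{16}$$
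This fixes $C_2$, and the second inequality follows from (13). If the algorithm does not stop, then $U_r\le\lambda_r^2/16=\lambda_{r+1}^2/4$, so $\mathcal A_{r+1}$ holds.

**Step 6: conclusion.** The failure probabilities of all rounds add up to at most $CLkm\,e^{-cL}$. This is at most $\delta$ when $C_0$ is large enough. Outside these failures, if $\max_j\|\theta_j\|\le B$, then (13) and (16) hold in every round executed before stopping. The guarantee $U_0=B^2$ is also valid. Since $R\bar T\le b$, part (i) follows.

Let $v$ be as in part (ii). Then $v\ge192\sigma^2/n=v_R$. If $v\ge v_1$, we have $U\le B^2\le v_1\le v$, which suffices.

Otherwise, let $r$ be the last index with $v_r>v$, so that $v_r\le4v$. For every executed round $l\le r$, (13) and the monotonicity of $S$ give
$$U_l\le Cv_l\big(S(v)+Lm/b+L^3\big).$$
Since $v_l=48\lambda_l^2/n$, the assumptions on $n$ make this at most $\lambda_l^2/16$. So the algorithm reaches round $r$, and
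$$U\le U_r\le Cv\big(S(v)+Lm/b+L^3\big).\qquad∎$$

## Appendix D. Proof of Theorem 4

Apply Lemma 1 to $\mathcal J$, and let $A$ be the matrix defined after it. Since $|\mathcal J|S(v)\ge C$, Chebyshev's inequality gives $N\ge|\mathcal J|S(v)/2400$ with probability at least $0.9$. By Markov's inequality, $\operatorname{tr}A^\top A\le10nN$ with probability at least $0.9$. Suppose that both events hold.

For $c\le1/9600$, the assumption on $n$ implies $n\le S(v)/4800$ or $n\le\sigma^2/v$. In the first case, $A$ has rank at most $n|\mathcal J|\le N/2$. In the second, at least half of the eigenvalues of $A^\top A$ are at most $20\sigma^2/v$. In both cases, the posterior covariance of $\alpha$,
$$\Big(\frac4vI+\frac1{\sigma^2}A^\top A\Big)^{-1},$$
has at least $N/2$ eigenvalues that are at least $v/24$.

The sequences $\phi_p\mathbf e_{i_p}$ are orthonormal. So the total error on $\mathcal J$ is at least the squared error of the induced estimate of $\alpha$. By Anderson's inequality, a Gaussian vector is most likely to lie in a ball of given radius when the ball is centered at its mean. Given the data and the side information, the total error therefore stochastically dominates $\frac v{24}\chi^2_{\lceil N/2\rceil}$.

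Since $N$ exceeds a large constant, this variable is at least $vN/96$ with probability at least $0.9$. Altogether, the average error on $\mathcal J$ is at least $c\,vS(v)$ with probability at least $0.7$. ∎
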